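# Dynamic Pricing for Distributed Machine Learning Jobs: Polynomial-Time Regret and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training job in the parameter server (PS) framework rents one type of worker and one type of PS, and its owner buys only if the total price fits a private budget. The best fixed unit prices are therefore coupled, and computing them is APX-hard. We show that a provider with ample capacity can still compete with them in polynomial time by quoting a price for each job. For $n$ resource types and $T\ge n$ jobs, our algorithm has regret $\tilde O(n^{1/4}T^{3/4})$ from accept/reject feedback, and the optimal $\tilde O(\sqrt{nT})$ if budgets are revealed afterwards. The market may adapt to the whole past, including the provider's earlier coin tosses. In exponential time, accept/reject feedback allows regret $\tilde O(n^{1/3}T^{2/3})$. We prove that this gap is inherent, assuming that noisy planted constraint satisfaction problems with pairwise uniform constraints are pseudorandom. Against such adaptive markets, for every large fixed integer $T/n$, every polynomial-time algorithm has regret $\Omega(n^{1/4}T^{3/4})$ for infinitely many $n$. For i.i.d. jobs with known placement-dependent runtimes, we extend the algorithm to hard capacities at an explicit additional loss.**

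***Index Terms*—Dynamic pricing, online learning, graph pricing, computational–statistical gap.**

## I. Introduction

Distributed machine learning (ML) jobs consume complementary resources. A cloud offers $K$ worker types and $M$ PS types, and each job needs one type of each. The provider names a price before the job starts and learns only whether the user accepts it.

Zhou, Zhang, Lui and Li [1] set a natural goal for this market: an algorithm that runs in polynomial time, competes with the best fixed unit prices, and has regret governed by $n=K+M$. Their analysis treats the demand for a type as a function of that type's price alone. In general it also depends on the prices of its partners, and choosing the prices contains the APX-hard bipartite graph pricing problem. Learning every worker–PS pair separately avoids the coupling, but guarantees nothing until there are about $KM$ jobs.

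This leaves a basic question: *how fast can a polynomial-time provider learn to earn as much as the best fixed unit prices?*

Let $\Delta=T/n$ be the number of jobs per type. Table I gives our answer.

**TABLE I. Regret per job, up to logarithmic factors**

| Feedback | Unlimited time | Polynomial time, earlier (unit quantities) | Polynomial time, this paper |
|---|---|---|---|
| Budget revealed | $\Delta^{-1/2}$ | $\Delta^{-1/3}$, from [12] | $\Delta^{-1/2}$, optimal |
| Accept/reject | $\Delta^{-1/3}$, as in [4] | $(KM/T)^{1/3}$, from [3] | $\Delta^{-1/4}$, optimal in the sense of Theorem 5 |

First, we give a polynomial-time algorithm, Quantile Pricing (QP), that attains both rates in the last column when capacity is ample. It loses no approximation factor, because it never computes a price list. It predicts whether the benchmark's price for the current job exceeds each threshold, and quotes a random quantile of the prediction.

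Second, we prove a matching lower bound for accept/reject feedback. It holds against adaptive markets, for large fixed $\Delta$, under a planted constraint satisfaction hypothesis. In that regime, losing only $\varepsilon$ per job takes about $\varepsilon^{-4}$ jobs per type in polynomial time, although about $\varepsilon^{-3}$ suffice in exponential time. No such gap exists when budgets are revealed, so it is the feedback that creates the computational barrier. The main step is an exact simulation of a learner's adaptive price queries from a fixed sample.

Third, we combine QP with a placement rule that never exceeds capacity, for i.i.d. jobs whose runtimes are known once they are placed.

Sec. II discusses earlier work and Sec. III states the model. Sec. IV presents QP, Sec. V adds placement, and Sec. VI gives the lower bound. Sec. VII concludes.

## II. Related Work

### A. Dynamic Pricing

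Bandit pricing of cloud jobs is studied in [1], [2]. Kleinberg and Leighton [3] established the $T^{2/3}$ rate for one product. Xu and Wang [4] obtained $\tilde\Theta(n^{1/3}T^{2/3})$ against $n$-dimensional linear pricing policies by running EXP4 [5] in exponential time. Dai, Lin and Slivkins [20] study how richer feedback changes the statistical rates of pricing. Our subject is its effect on efficient learning.

### B. Item Pricing

Balcan and Blum [7] gave approximation algorithms for graph pricing, whose online versions lose the approximation factor. The bipartite case is APX-hard [8]. Dudík et al. [9] compete with the exact optimum given an optimization oracle.

### C. Online Matrix Prediction

Hazan, Kale and Shalev-Shwartz [10] showed that semidefinite relaxations can compete with NP-hard benchmarks, and they decomposed triangular matrices recursively. Christiano [11] introduced the log-determinant regularizer. Awasthi et al. [12] proved regret $O(\sqrt{nLT})$ for $L$ labels and fully observed pairwise payoffs, with a matching planted-clique lower bound. Our predictor builds on these ideas. It averages the log-determinant over scales, which makes the dependence on the number of prices polylogarithmic and introduces no $\log n$ factor.

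### D. Average-Case Hardness

Basing the hardness of improper learning on random constraint satisfaction follows [13]. Our hypothesis is a planted, larger-alphabet form of the pairwise independence hypothesis of Barak, Kindler and Steurer [14]. Statistical query [15] and sum-of-squares [16] lower bounds support hypotheses of this kind. Hiding a solution by cancelling its low-order statistics is known as quiet planting [17]. The additional difficulty here is that the learner chooses what it observes.

## III. Problem Model

### A. System Model and Job Information

There are $T\ge n$ jobs. Job $t$ requests $d_t$ workers of type $k_t\in[K]$ and $d'_t$ PSs of type $m_t\in[M]$, where $d_t,d'_t\in\{1,\dots,\bar d\}$. It has a private budget $v_t\in[0,1]$ and a service cost $c_t\ge0$.

The provider sees the request and the cost, and then refuses the job or quotes a price $P$. A quote earns $(P-c_t)\mathbf 1\{P\le v_t\}$. Under *accept/reject feedback* the provider sees only whether the job was sold. Under *revealed budgets* it sees $v_t$ at the end of the round. Capacity is ample except in Sec. V.

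### B. The Market

In round $t$ the provider uses a fresh random string $\omega_t$. A *market* draws the request, cost and budget of job $t$ from a distribution that may depend on all earlier requests, costs, budgets and strings. Equivalently, it is any joint law under which $\omega_t$ is independent of job $t$ and the earlier rounds. Fixed sequences and i.i.d. jobs are special cases.

### C. Problem Formulation

Let $f_t(P)=(P-c_t)_+\mathbf 1\{P\le v_t\}$. This is the profit of price $P$ when jobs priced at or below cost are refused. It satisfies

$$f_t(P)\le f_t(P')+P-P'\qquad\text{for }P'\le P. \tag{1}$$

The *regret* of an algorithm is the supremum, over markets and fixed unit prices $p\in\mathbb R_+^K$, $p'\in\mathbb R_+^M$, of

$$\mathbb E\sum_{t=1}^T\Big[f_t(d_tp_{k_t}+d'_tp'_{m_t})-\text{profit}_t\Big].$$

Polynomial time means polynomial in $n$, $T$ and $\bar d$. In our bounds, $\tilde O$ hides only powers of $\log(2\bar d\Delta)$.

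### D. Challenges

A *price-list algorithm* fixes all unit prices before seeing each request. Choosing each type's price from that type's statistics, as in [1], is of this form.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time price-list algorithm has regret $\mathrm{poly}(n)\,T^{1-\gamma}$ for a constant $\gamma>0$. This holds even for i.i.d. jobs, $\bar d=1$, zero costs and revealed budgets.*

*Proof:* In bipartite graph pricing, one prices the vertices to maximize revenue, and an edge pays the sum of its endpoints' prices if this is within its budget. The problem is APX-hard [8].

Scale the largest budget to 1 and draw jobs uniformly from the $E$ edges. The optimum per job is at least $1/E$. For any fixed $\varepsilon>0$ and a polynomial $T$, the posted lists then have expected average revenue at least $1-\varepsilon$ times the optimum. With probability at least $1/2$, the best of them is a $(1-2\varepsilon)$-approximation. □

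We therefore let the quote depend on the request, as the formulation in [1] permits.

## IV. Algorithm Design and Analysis

*Main Idea:* Whether the benchmark's price reaches a threshold is a linear function of a rank-one matrix. We learn that matrix within a convex relaxation. Its predictions cut the price range into $\ell$ cells of equal predicted probability, and we quote the bottom of a random cell. By (1), the outcome bounds the profit throughout that cell, so no separate exploration is needed.

### A. Algorithm Design

*1) Threshold Prediction:* Let $G$ be the least integer of the form $2^h-1$ with $G\ge\bar d\sqrt\Delta$, and put $H=h+1$. Thus $2\le H=O(\log(2\bar d\Delta))$.

For $a\in\{0,\dots,G\}$, let $\phi(a)$ be the indicator vector of the $H$ dyadic subintervals of $\{0,\dots,G\}$ that contain $a$. Given integers $a_k,b_m\in\{0,\dots,G\}$, stack all the $\phi(a_k)$ and $\phi(b_m)$ into a vector $z$. It has one block, of dimension less than $2^H$, for each type.

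**Lemma 1.** *From the request of job $t$ and $\theta\in[G]$, one can efficiently construct a symmetric matrix $W_{t,\theta}$ such that, for all $(a,b)$,*

$$\langle W_{t,\theta},zz^\top\rangle=\mathbf 1\{d_ta_{k_t}+d'_tb_{m_t}\ge\theta\}.$$

*It is supported on the blocks of $k_t$ and $m_t$, and has operator norm at most $H$.*

*Proof:* See Appendix A. □

Set $W_{t,0}=W_{t,G+1}=0$. Let $\mathcal X$ be the set of positive semidefinite matrices whose $n$ diagonal blocks each have trace at most $H$. It contains every $zz^\top$. Define

$$\Phi(X)=\int_{2^{-H}}^1\ln\det(I+X/s)\,ds,\qquad \eta=\sqrt{\frac{n}{12H^2T}},\qquad R=7H^3\sqrt{nT}.$$

*2) Online Pricing Algorithm:* For accept/reject feedback take $\ell=\lceil\sqrt{T/R}\rceil$, which is at most $G$.

> **Algorithm 1: Quantile Pricing (QP)**
>
> Initialize the matrix $S=0$. Upon job $t$:
>
> 1. Compute $X_t\in\arg\max_{X\in\mathcal X}\{\eta\langle S,X\rangle+\Phi(X)\}$.
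> 2. Put $y_t(0)=1$, $y_t(G+1)=0$, and $y_t(\theta)=\langle W_{t,\theta},X_t\rangle$ for $\theta\in[G]$. Interpolate linearly.
> 3. Put $q_0=0$ and $q_\ell=G+1$. For $0<i<\ell$, let $q_i$ be the first point where $y_t=1-i/\ell$. For $0\le i<\ell$, put $P_i=\lfloor q_i\rfloor/G$.
> 4. Draw $i$ uniformly from $\{0,\dots,\ell-1\}$. Quote $P_i$ if $P_i>c_t$, and refuse otherwise. The profit is $f_t(P_i)$.
> 5. Put $A_i=f_t(P_i)+q_{i+1}/G-P_i$. Let $(\theta,g_t)$ be $(q_i,A_i/2)$ or $(q_{i+1},-A_i/2)$, with equal probability.
> 6. Round $\theta$ randomly and without bias to an adjacent integer $\theta_t$. Add $g_tW_{t,\theta_t}$ to $S$.

The function $y_t$ need not be monotone. By continuity the $q_i$ still exist and increase with $i$. Also $0\le A_i\le(G+1)/G\le2$, so $|g_t|\le1$.

With revealed budgets, all the $A_i$ are known after the round. We then take $\ell=G$ and change Step 5. For $0<i<\ell$, choose $(\theta,g_t)=(q_i,\operatorname{sign}(A_i-A_{i-1}))$ with probability $|A_i-A_{i-1}|/8$. With the remaining probability choose $(0,0)$. Appendix D checks that these probabilities sum to at most 1.

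### B. Discussion

Without a time limit, the method of [4] applies. For $A$ actions and $N$ experts, EXP4 has expected regret $O(\sqrt{TA\ln N})$ against any fixed expert, including against adaptive adversaries [5], [6].

Round unit prices down to multiples of $1/(\bar dA)$ and quotes down to multiples of $1/A$. This gives $(\bar dA+1)^n$ experts and, by (1), loses at most $3/A$ per job. Taking $A=\lceil\Delta^{1/3}\rceil$ gives regret

$$O\big(H^{1/2}n^{1/3}T^{2/3}\big). \tag{2}$$

### C. Theoretical Analysis

**Theorem 2 (Runtime).** *QP can be implemented in polynomial time.*

**Theorem 3 (Regret).** *With accept/reject feedback, QP has regret at most $32H^{3/2}n^{1/4}T^{3/4}$. With revealed budgets it has regret at most $57H^3\sqrt{nT}$. For $K=M$, every algorithm has regret $\Omega(\sqrt{nT})$ even with revealed budgets.*

The proofs use two further lemmas.

**Lemma 2.** *For every sequence of requests, thresholds $\theta_t$ and numbers $g_t\in[-1,1]$, and every $X^*\in\mathcal X$,*

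$$\sum_t g_t\langle W_{t,\theta_t},X^*-X_t\rangle\le R-1 .$$

*Proof:* See Appendix B, which also proves Theorem 2. □

Fix $(a,b)$ and let $\pi_t=\min\{d_ta_{k_t}+d'_tb_{m_t},G\}$. Let $\chi_t$ be the linear interpolation of $\mathbf 1\{\pi_t\ge\theta\}$ between the integers $0,\dots,G+1$. Put $e_t=\chi_t-y_t$.

**Lemma 3.** *In every round,*

$$f_t(\pi_t/G)-\frac1\ell\sum_{i<\ell}f_t(P_i)\le\frac3\ell+\sum_{i<\ell}A_i\big(e_t(q_i)-e_t(q_{i+1})\big).$$

*Proof:* See Appendix C. □

Appendix D derives Theorem 3 from these lemmas.

## V. Extension to Limited Capacity and Placement

### A. Capacity Model

Suppose that one job arrives per slot and that jobs are i.i.d. Pool $i$, for example one resource type in one rack, has $C_i$ units.

Each request includes an explicit list of placements. Placement $\sigma$ occupies $w_i(\sigma)\in\mathbb Z_{\ge0}$ units of pool $i$, not all zero, for $\tau(\sigma)$ slots starting on arrival. These quantities are known to the provider. Runtimes lie in a known set of $J$ integers in $[\tau_0,\tau_1]$, and $T\ge\tau_0$. There are no monetary costs.

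The benchmark uses fixed unit prices and a randomized rule that refuses or places each job according to its request. It need only satisfy $\mathbb E[w_i\tau\mathbf 1\{\text{sale}\}]\le C_i$ for every $i$. Let OPT be the supremum of its expected revenue over $T$ jobs.

Let $w$ bound every $w_i(\sigma)$ and every $C_i/\tau_0$. Put

$$\delta=\sqrt{Jw/\min_iC_i},\qquad V=\frac{w}{2\delta},\qquad B=\frac{T}{\tau_0}\sum_iC_i .$$

The quantity $B$ measures the cluster's maximum throughput, and $\mathrm{OPT}\le B$.

### B. Placement Algorithm

We use virtual queues [18] as Lagrange multipliers, in the spirit of [19]. Keep a queue $Q_{i\tau}$, initially empty, for each pool and runtime.

For job $t$, choose the placement that minimizes $\sum_iw_i(\sigma)Q_{i,\tau(\sigma)}(t)/V$, and give the minimum to QP as $c_t$. If $u_{i\tau}(t)$ units of pool $i$ are then sold for runtime $\tau$, update

$$Q_{i\tau}(t+1)=\big(Q_{i\tau}(t)+u_{i\tau}(t)-x_{i\tau}(t)\big)_+,\qquad x_{i\tau}(t)=(1-2\delta)C_i\,\mu_{i\tau}(t)/\tau .$$

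Here $\mu_i(t)$ is the distribution on runtimes given by

$$\mu_{i\tau}(t)\propto\exp\Big(\frac{\delta}{\tau_1}\sum_{s<t}\frac{\tau_0Q_{i\tau}(s)}{2V\tau}\Big).$$

**Theorem 4.** *In this model, suppose that $\delta\le1/2$. The algorithm never exceeds a capacity. With accept/reject feedback, its expected revenue is at least*

$$\mathrm{OPT}-32H^{3/2}n^{1/4}T^{3/4}-\Big(6\delta+\frac{2\tau_1\ln J}{\delta T}\Big)B .$$

*Proof:* See Appendix E. □

The term $6\delta B$ is linear in $T$. It is a small fraction of the throughput when every pool is much larger than $Jw$.

## VI. Performance Limits

We return to ample capacity. Apart from $K,M,n,T,\Delta$ and $\omega$, notation in this section and its proofs is local.

### A. Hardness Assumption

A distribution $\mathcal Q$ on $\mathbb Z_q^D$ is *pairwise uniform* if every pair of coordinates is uniform on $\mathbb Z_q^2$.

An instance has $N$ variables and $\kappa N$ constraints. Each constraint lists $D$ distinct uniformly random variables $m_1,\dots,m_D$ and values $w_1,\dots,w_D\in\mathbb Z_q$.

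- In a *null* instance, all values are independent and uniform.
- In a *planted* instance, a secret $x\in\mathbb Z_q^N$ is uniform. Each constraint independently draws $z\sim\mathcal Q$ and sets $w_i=z_i+x_{m_i}$.

**Hypothesis 1.** *Fix $q$, $D$, $\kappa$ and a pairwise uniform $\mathcal Q$ with full support. No randomized polynomial-time test distinguishes planted from null instances with advantage at least $1/2$ for all large $N$.*

Noisy 3-XOR with linearly many equations is one case. Full support excludes the noiseless systems that Gaussian elimination solves.

**Theorem 5.** *Assume Hypothesis 1. Fix a sufficiently large integer $\Delta$ and a polynomial-time algorithm with accept/reject feedback. For infinitely many $n$, its regret over the markets of Sec. III-B exceeds*

$$10^{-4}\,n^{1/4}T^{3/4}$$

*with $K=M=n/2$, $T=\Delta n$, $\bar d=1$ and zero costs.*

The factor $H$ in Theorem 3 and in (2) does not grow with $n$ when $\Delta$ is fixed. So Theorem 5 matches QP up to $O(\log^{3/2}\Delta)$ and separates polynomial time from (2).

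### B. The Hard Distribution

We hide a revenue gain of order $1/L$ in one of $L$ classes of prices. This creates a correlation of order $L^{-3}$ between outcomes in the same class. Making the other classes slightly more balanced than chance cancels it, provided that a class has at most about $L^3$ outcomes. This allows about $L^4$ jobs per worker type.

Let $L\ge10^6$ be even, $U=L^3$ and $D=L^4/2$. An element $z\in\mathbb Z_{2L}$ has *class* $z\bmod L$. Its *sign* is $+1$ if $z\in\{0,\dots,L-1\}$ and $-1$ otherwise.

Let $\mathcal B$ be the law on $\{\pm1\}^U$ proportional to $\exp(-2|\sum_j\sigma_j|/\sqrt U)$. Put $\rho=-\mathbb E_{\mathcal B}[\sigma_1\sigma_2]$ and $\mu=\sqrt{(L-1)\rho}$. Define $\mathcal Q_L$ on $\mathbb Z_{2L}^D$ as follows.

1. Draw a *target* $a\in\mathbb Z_{2L}$ uniformly.
2. Give each class an independent sequence of signs. For the class of $a$, the first $U$ signs are i.i.d. with mean $\mu\operatorname{sign}(a)$. For every other class they have law $\mathcal B$. All later signs are independent and fair.
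3. For $i=1,\dots,D$, draw a uniform class. Let $z_i$ have that class and the next unused sign from its sequence.

**Lemma 4.** *The law $\mathcal Q_L$ is well defined, pairwise uniform and has full support. Given $a,z_1,\dots,z_{i-1}$, the probability that $z_i=z$ is $(1+h_i(z))/(2L)$, where:*

- *$h_i(z+L)=-h_i(z)$;*
- *$|h_i|\le1/L$ on the class of $a$, and $|h_i|\le2L^{-3/2}$ elsewhere;*
- *$h_i(a)\ge0$, and $h_i(a)\ge1/(2L)$ with probability at least $1-2/L^3$.*

*Proof:* See Appendix F. □

### C. Simulating the Learner

A value $w$ can answer queries in only one of the $L$ classes, and the learner chooses its own query. To align the two, we give each variable many aliases with secret price offsets, and try several before committing to one.

Let $\kappa=10L^2$, and take an instance for $\mathcal Q_L$. Each constraint $k$ is a worker type. The PS types are the aliases $(m,\beta)\in[N]\times[\kappa]$, so $K=M=\kappa N$. The simulator draws independent uniform offsets $s_{m,\beta}\in\mathbb Z_{2L}$.

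Budgets will be $0$ or one of the grid prices

$$P(j)=\tfrac12+\tfrac{j}{8L},\qquad 0\le j<4L .$$

We may assume that the learner always quotes a grid price. Raising a quote in $(0,P(4L-1)]$ to the grid preserves the answer and does not lower revenue. Any other action earns nothing and has a known answer, so it can be replaced by quoting $P(0)$ and ignoring the result.

The simulator reads the entries of the constraints in order, one per round, for $T_0=KD=nL^4/4$ rounds.

> **Algorithm 2: Simulating the round for entry $(m,w)$ of constraint $k$**
>
> 1. Draw $L$ independent *candidates* $(\beta,\omega)$, each a uniform alias index and a fresh random string.
> 2. For each candidate, run the learner from its current state on the job $(k,(m,\beta))$ with string $\omega$. If it quotes $P(j)$, the candidate's *query* is $u=j-s_{m,\beta}\in\mathbb Z_{2L}$.
> 3. In each class that occurs among the queries, mark one candidate uniformly at random.
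> 4. If the class of $w$ occurs, select its marked candidate, and put $Y=1$ if $u=w$ and $Y=-1$ otherwise. If it does not occur, select a uniform unmarked candidate and put $Y=0$.
> 5. Continue the run of the selected candidate. Answer "accept" with probability $(1+Y/16)/(4P(j))$.

Let $\mathcal G_t$ contain the secret, all targets $a_k$, the offsets, the variable lists, and everything read or drawn before round $t$. Write $h_t$ for the function of Lemma 4 at the current entry. In a null instance put $h_t=0$ and $x=0$.

Let $\nu_t$ be the law of a candidate's query class given $\mathcal G_t$, and define

$$r_t(u)=\mathbb E\Big[\frac1{1+\mathrm{Bin}(L-1,\nu_t(u\bmod L))}\Big]\ge\frac1{1+L\nu_t(u\bmod L)} . \tag{3}$$

The expectation is over the binomial variable, and the inequality is Jensen's.

**Lemma 5 (Exact Simulation).** *Given $\mathcal G_t$, the selected $(\beta,\omega)$ is distributed as a fresh candidate. Given also $(\beta,\omega)$, the quote $P(j)$ is accepted with probability*

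$$F_t(\beta,j)=\frac{1+r_t(u)\,h_t(u-x_m)/16}{4P(j)},\qquad u=j-s_{m,\beta}. \tag{4}$$

*Conditionally on $\mathcal G_1$, the simulated run has exactly the law of a run against a market.*

*Proof:* See Appendix G. □

### D. The Test

Let $Z$ be the fraction of the $T_0$ rounds in which the first two candidates have queries of the same class. The test declares "planted" if $Z>1/L+2/L^2$.

**Lemma 6.** *On a null instance, the test declares "planted" with probability at most $0.15$. If the learner has regret at most $T_0/(3200L)$, then on a planted instance it does so with probability at least $0.75$.*

*Proof:* See Appendix H. □

*Proof of Theorem 5:* Let $L$ be the largest even integer with $L^4/4\le\Delta$. For large $\Delta$ we have $L\ge10^6$ and $L\ge1.4\Delta^{1/4}$. Give the learner the horizon $T=\Delta n\ge T_0$. Jobs after round $T_0$ have budget zero and do not affect regret. Now

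$$\frac{T_0}{3200L}=\frac{nL^3}{12800}\ge10^{-4}n\Delta^{3/4}=10^{-4}n^{1/4}T^{3/4}.$$

If the regret were at most the right side for all large even $n$, the test would have advantage at least $0.6$ for all large $N$. It runs in polynomial time, so by Lemma 4 this contradicts Hypothesis 1. □

## VII. Conclusion

With ample capacity, a polynomial-time provider can compete with the best fixed worker and PS prices at a rate governed by the number of jobs per type. With revealed budgets, efficiency costs only logarithmic factors. With accept/reject feedback, adaptive markets and large fixed $\Delta$, Hypothesis 1 implies that efficiency raises the regret per job from $\tilde O(\Delta^{-1/3})$ to $\tilde\Theta(\Delta^{-1/4})$.

The lower bound uses markets that see the provider's past coin tosses, and we do not know whether it holds for i.i.d. jobs. It also does not determine the best rate when $\Delta$ grows with $n$.

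## Appendix

### A. Proof of Lemma 1

For $b\in\{0,\dots,G\}$, the set $S_b=\{a:d_ta+d'_tb\ge\theta\}$ is a suffix of $\{0,\dots,G\}$ that grows with $b$. Its maximal dyadic intervals partition it. They have distinct lengths, so there are at most $H$ of them.

For a dyadic interval $I$, let $J_I$ be the set of $b$ for which $I$ is maximal in $S_b$. This means that $S_b$ contains $I$ but not its parent, if it has one. Hence $J_I$ is a difference of two suffixes, and so an interval. It splits into at most $2H$ maximal dyadic intervals.

Let $\Gamma(I,I')=1$ if $I'$ is one of these, and $0$ otherwise. Then

$$\phi(a)^\top\Gamma\phi(b)=\sum_{I\ni a}\mathbf 1\{b\in J_I\}=\mathbf 1\{a\in S_b\}.$$

Row sums of $\Gamma$ are at most $2H$. For a column $I'$, fix $b\in I'$. Every $I$ with $\Gamma(I,I')=1$ is maximal in $S_b$, so column sums are at most $H$. Thus $\|\Gamma\|\le\sqrt2H$.

Put $\Gamma/2$ in block $(k_t,m_t)$ and its transpose in block $(m_t,k_t)$. □

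### B. Proofs of Lemma 2 and Theorem 2

*Range.* Put $s_0=2^{-H}$. Since $0\le\ln\det(I+X/s)\le nH/s$ on $\mathcal X$, we have $0\le\Phi\le nH^2$.

*Curvature.* We claim that for $X\in\mathcal X$, symmetric $E$ and any $W=W_{t,\theta}$,

$$-\nabla^2\Phi(X)[E,E]\ge\frac{\langle W,E\rangle^2}{12H^4}. \tag{5}$$

With $A=X+sI$, the left side is $\int_{s_0}^1\|A^{-1/2}EA^{-1/2}\|_F^2\,ds$.

Let $\Pi$ be the inclusion of the two blocks that support $W$, and write $A'=\Pi^\top A\Pi$, and likewise $E',X',W'$. The matrix $O=A^{1/2}\Pi A'^{-1/2}$ has orthonormal columns, and

$$O^\top A^{-1/2}EA^{-1/2}O=A'^{-1/2}E'A'^{-1/2}.$$

So restricting to these blocks cannot increase the Frobenius norm.

Work in an eigenbasis of $X'$, with eigenvalues $x_i$. Put $x_{ij}=(x_i+x_j)/2\le2H$. The left side of (5) is at least

$$\sum_{i,j}E_{ij}'^2\int_{s_0}^1\frac{ds}{(x_{ij}+s)^2}=\sum_{i,j}\frac{(1-s_0)E_{ij}'^2}{(x_{ij}+s_0)(x_{ij}+1)}\ge\frac1{4H}\sum_{i,j}\frac{E_{ij}'^2}{x_{ij}+s_0}.$$

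The two blocks have total dimension less than $2/s_0$. Therefore

$$\sum_{i,j}W_{ij}'^2(x_{ij}+s_0)=\operatorname{tr}\big(W'^2(X'+s_0I)\big)\le H^2(2H+2)\le3H^3 .$$

Cauchy–Schwarz now gives (5).

*Regret.* Write $W_t=W_{t,\theta_t}$ and $\xi_t=\langle W_t,X_{t+1}-X_t\rangle$. Let $\Psi_t$ be the objective maximized by $X_t$.

By optimality and (5), both $\Psi_t(X_t)-\Psi_t(X_{t+1})$ and $\Psi_{t+1}(X_{t+1})-\Psi_{t+1}(X_t)$ are at least $\xi_t^2/(24H^4)$. Their sum is $\eta g_t\xi_t$, so $|\xi_t|\le12H^4\eta$.

Also $\Psi_{t+1}(X_{t+1})\le\Psi_t(X_t)+\eta g_t\langle W_t,X_{t+1}\rangle$. Summing over $t$ and using $\Psi_{T+1}(X^*)\le\Psi_{T+1}(X_{T+1})$ gives $\sum_tg_t\langle W_t,X^*-X_{t+1}\rangle\le nH^2/\eta$. Hence

$$\sum_tg_t\langle W_t,X^*-X_t\rangle\le\frac{nH^2}\eta+12H^4\eta T=2\sqrt{12}\,H^3\sqrt{nT}\le R-1,$$

where the last step uses $H\ge2$ and $T\ge n\ge2$.

*Runtime.* The matrices have dimension $O(n\bar d\sqrt\Delta)$. Step 1 maximizes a smooth concave function over $\mathcal X$. The ellipsoid method does this to additive error $1/(24H^4T^2)$ in polynomial time. By (5), every prediction is then within $1/T$ of its exact value. The bound of Lemma 2 therefore holds for the computed predictions with $R$ in place of $R-1$. The other steps are plainly polynomial. □

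### C. Proof of Lemma 3

The weights $\chi_t(q_i)-\chi_t(q_{i+1})$ are nonnegative and sum to 1. If the $i$th weight is positive, then $q_i<\pi_t+1$ and $q_{i+1}>\pi_t$. Thus $P_i\le\pi_t/G\le q_{i+1}/G$, and (1) gives $f_t(\pi_t/G)\le A_i$.

Since $y_t(q_i)-y_t(q_{i+1})=1/\ell$,

$$f_t(\pi_t/G)\le\sum_iA_i\big(\chi_t(q_i)-\chi_t(q_{i+1})\big)=\frac1\ell\sum_iA_i+\sum_iA_i\big(e_t(q_i)-e_t(q_{i+1})\big).$$

Finally, because $\ell\le G$,

$$\sum_i\big(A_i-f_t(P_i)\big)\le\frac{G+1+\ell}{G}\le3. \tag{6}$$

□

### D. Proof of Theorem 3

Fix $p,p'$ and put $a_k=\min\{\lfloor Gp_k\rfloor,G\}$ and $b_m=\min\{\lfloor Gp'_m\rfloor,G\}$. A benchmark price above 1 earns nothing. Any other benchmark price exceeds $\pi_t/G$ by an amount in $[0,2\bar d/G]$. By (1), rounding loses at most $2\sqrt{nT}$ in total.

At integers, $e_t(\theta)=\langle W_{t,\theta},zz^\top-X_t\rangle$ by Lemma 1. So $\sum_tg_te_t(\theta_t)\le R$ on every run. Since $e_t$ is linear between integers, the rounding in Step 6 preserves its expectation.

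*Accept/reject feedback.* Condition on job $t$ and the past. The expected profit is $\frac1\ell\sum_if_t(P_i)$, and the last sum in Lemma 3 equals $4\ell\,\mathbb E[g_te_t(\theta_t)]$. The regret is therefore at most

$$2\sqrt{nT}+3T/\ell+4\ell R .$$

If $R\le T$, this is at most $12\sqrt{RT}$. Otherwise the regret is at most $T\le\sqrt{RT}$. Finally, $12\sqrt{RT}\le32H^{3/2}n^{1/4}T^{3/4}$.

*Revealed budgets.* The function $f_t$ has total variation at most 2, and the $P_i$ are nondecreasing. The terms in (6) are nonnegative, so $\sum_i|A_i-A_{i-1}|\le2+6=8$. The modified Step 5 is thus well defined.

Since $e_t(q_0)=e_t(q_\ell)=0$, the last sum in Lemma 3 equals

$$\sum_{0<i<\ell}(A_i-A_{i-1})e_t(q_i)=8\,\mathbb E[g_te_t(\theta_t)].$$

The regret is at most $2\sqrt{nT}+3T/G+8R\le57H^3\sqrt{nT}$.

*Lower bound.* Give each pair $(k,k)$ exactly $j=\lfloor T/K\rfloor$ jobs with unit quantities, zero costs and independent budgets uniform on $\{1/2,1\}$. Remaining jobs have budget zero.

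Any algorithm earns at most $j/2$ per pair in expectation. The best price in hindsight earns $\max\{j/2,\mathrm{Bin}(j,1/2)\}$, whose mean is $j/2+\Omega(\sqrt j)$. Some fixed sequence therefore forces regret $\Omega(K\sqrt j)=\Omega(\sqrt{nT})$. □

### E. Proof of Theorem 4

*Feasibility.* A sale requires $c_t<1$, so every queue that it feeds is below $V$. Hence $Q_{i\tau}\le V+w\le2V$. The gains $\tau_0Q_{i\tau}/(2V\tau)$ thus lie in $[0,1]$, and $\mu_{i\tau}$ changes by a factor of at most $e^\delta$ within $\tau_1$ slots.

The units of pool $i$ held at slot $t$ by jobs of runtime $\tau$ were sold in the last $\tau$ slots. Their number is at most

$$Q_{i\tau}(t+1)+\sum_{t-\tau<s\le t}x_{i\tau}(s)\le2V+e^\delta(1-2\delta)C_i\mu_{i\tau}(t).$$

We have $2JV\le\delta C_i$ and $e^\delta(1-2\delta)\le1-\delta$. So the sum over $\tau$ is at most $C_i$.

*Revenue.* Fix a feasible benchmark with revenue $R^*\le B$. Let $P_t^*$ be its price for job $t$. Let $x^*_{i\tau}$ be $1-2\delta$ times the expected number of units of pool $i$ that it sells per slot for runtime $\tau$.

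The cost $c_t$ is at most the cost of the benchmark's placement, $f_t\ge0$, and job $t$ is independent of $Q(t)$. Hence

$$\mathbb Ef_t(P_t^*)\ge(1-2\delta)R^*/T-\mathbb E\langle Q(t),x^*\rangle/V .$$

Our revenue is QP's profit plus $\sum_t\langle Q(t),u(t)\rangle/V$. By Theorem 3, its expectation is at least

$$R^*-2\delta B-32H^{3/2}n^{1/4}T^{3/4}-\mathbb E\sum_t\langle Q(t),x^*-u(t)\rangle/V . \tag{7}$$

Exponential weights with rate $\zeta$, $J$ experts and gains in $[0,1]$ has regret at most $\ln J/\zeta+\zeta T/8$ [21]. Since $\sum_\tau\tau x^*_{i\tau}\le(1-2\delta)C_i$, applying this to each pool gives

$$\sum_t\frac{\langle Q(t),x^*-x(t)\rangle}V\le\sum_i\frac{2C_i}{\tau_0}\Big(\frac{\tau_1\ln J}\delta+\frac{\delta T}8\Big)=\Big(\frac{2\tau_1\ln J}{\delta T}+\frac\delta4\Big)B .$$

For each queue, $0\le u,x\le w$, so $Q(t+1)^2\le Q(t)^2+2Q(t)(u-x)+w(u+x)$. Summing gives

$$\sum_t\frac{\langle Q(t),x(t)-u(t)\rangle}V\le\delta\sum_{t,i,\tau}\big(u_{i\tau}(t)+x_{i\tau}(t)\big)\le3\delta B .$$

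Here the $x$ terms total at most $B$. The $u$ terms total at most $2B$, because pool $i$ sells at most $C_i$ units in any $\tau_0$ consecutive slots. Substituting both bounds into (7) proves the theorem. □

### F. Proof of Lemma 4

*The parameter $\mu$.* Put $\lambda=2/\sqrt U$ and $S=\sum_j\sigma_j$. The law on $2\mathbb Z$ proportional to $e^{-\lambda|S|}$ has second moment $2/\sinh^2\lambda\le U/2$.

Under $\mathcal B$, the law of $S$ is this law reweighted by a binomial coefficient that is nonincreasing in $|S|$. Such a reweighting cannot increase the second moment, so $0\le\mathbb E_{\mathcal B}S^2\le U/2$.

Exchangeability gives $\mathbb E_{\mathcal B}S^2=U-U(U-1)\rho$. Hence $\frac1{2(U-1)}\le\rho\le\frac1{U-1}$. Since $(U-1)/(L-1)=L^2+L+1$,

$$\frac1{2L}\le\mu\le\frac1L .$$

In particular, $\mathcal Q_L$ is well defined and has full support.

*Pairwise uniformity.* Condition on the classes of $z_1,\dots,z_D$, which are i.i.d. uniform and independent of $a$. Flipping all the signs of one class preserves the law, provided we also flip the sign of $a$ when it lies in that class. So each sign is fair, and signs in different classes are uncorrelated.

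Two signs among the first $U$ of one class have correlation

$$\frac{\mu^2}{L}-\Big(1-\frac1L\Big)\rho=0 .$$

Any pair that involves a later sign is also uncorrelated. Two fair uncorrelated signs are independent, which proves pairwise uniformity.

*Conditional laws.* The next class is uniform given the past, so $h_i(z+L)=-h_i(z)$.

Flipping one sign changes its weight under $\mathcal B$ by a factor of at most $e^{2\lambda}$. Its conditional mean therefore has absolute value at most $\tanh\lambda\le2L^{-3/2}$.

Finally, $h_i(a)=\mu$ until the class of $a$ has been used $U$ times, and $h_i(a)=0$ afterwards. The total number of uses has mean $U/2$ and variance at most $U/2$. By Chebyshev's inequality it reaches $U$ with probability at most $2/U$. □

### G. Proof of Lemma 5

Condition on $\mathcal G_t$. The value $w$ has law $(1+h_t(w-x_m))/(2L)$ and is independent of the candidates and marks. Its class is uniform.

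Each marked candidate is therefore selected with probability $1/L$. The number of unmarked candidates equals the number of absent classes, so each unmarked candidate is also selected with probability $1/L$. The selected index is thus uniform and independent of the candidates and marks. This proves the first claim.

Given that a marked candidate with query $u$ is selected, $Y$ has mean $h_t(u-x_m)$. Given only the selected $(\beta,\omega)$, the other $L-1$ candidates are fresh draws, so the selected one is marked with probability $r_t(u)$. This proves (4).

Formula (4) defines $F_t(\beta,j)\in[0,1]$ for every $j$, and it does not involve $\omega$. It is nonincreasing in $j$, because $|r_th_t|\le1/L$ and

$$P(j+1)-P(j)=\frac1{8L}\ge\frac{P(j)+P(j+1)}{16L}.$$

So there is a budget law on $\{0,P(0),\dots,P(4L-1)\}$ with $\Pr[v\ge P(j)]=F_t(\beta,j)$.

For the analysis only, draw $v_t$ from this law conditioned on agreeing with the simulated answer, and include it in $\mathcal G_{t+1}$. By (4), given $\mathcal G_t$, $\beta$ and $\omega$, the budget $v_t$ has exactly the unconditioned law. Hence the selected string is independent of the job, its budget and the past. The answer is $\mathbf 1\{P(j)\le v_t\}$, so this is a market. □

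### H. Proof of Lemma 6

Put

$$\Lambda=\frac1{T_0}\sum_t\sum_c\big(\nu_t(c)-1/L\big)^2 .$$

Given $\mathcal G_t$, the first two candidates share a class with probability $\sum_c\nu_t(c)^2$. So $Z-1/L-\Lambda$ is an average of martingale differences and has variance at most $1/(4T_0)$. Hence

$$\Pr\big[|Z-1/L-\Lambda|\ge L^{-2}\big]\le\frac{L^4}{4T_0}=\frac1n\le0.05 . \tag{8}$$

*Null instance.* By Lemma 5, the selected candidate is fresh and its quote is accepted with probability $1/(4P(j))$, whatever the offsets are. By induction, the learner's history and the variable lists are jointly independent of the offsets.

Two candidates with different aliases therefore share a class with probability $1/L$. They have the same alias with probability $1/\kappa$. Thus $\mathbb E\Lambda\le1/\kappa=0.1L^{-2}$, and $\Pr[\Lambda\ge L^{-2}]\le0.1$. Together with (8), this gives the bound $0.15$.

*Planted instance.* Represent residues by $\{0,\dots,2L-1\}$ and consider the unit prices

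$$p_k=\frac14+\frac{a_k}{8L},\qquad p'_{m,\beta}=\frac14+\frac{(x_m+s_{m,\beta})\bmod 2L}{8L}.$$

They are determined by $\mathcal G_1$. Their sum is a grid price whose query is $a_k+x_m$. Write $r_t^*=r_t(a_k+x_m)$. By (4), their expected revenue in round $t$ given $\mathcal G_t$ is

$$\frac14+\frac{r_t^*\,h_t(a_k)}{64}.$$

The learner's expected revenue is $1/4+\mathbb E[Y]/64$. Each class has at most one marked candidate, and it is selected with probability $1/L$. Lemma 4 therefore gives

$$\mathbb E[Y]\le L^{-2}+2L^{-3/2}\le3L^{-3/2}.$$

Let $\bar r$ be the average of $r_t^*$ over the rounds. By Lemma 5, the learner's guarantee applies conditionally on $\mathcal G_1$. Averaging over $\mathcal G_1$ and using the last part of Lemma 4, we get

$$\frac{T_0}{3200L}\ge\frac{T_0}{128L}\Big(\mathbb E\bar r-\frac2{L^3}-\frac6{\sqrt L}\Big).$$

Since $L\ge10^6$, this gives $\mathbb E\bar r\le0.05$. So $\bar r<1/4$ with probability at least $0.8$.

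On that event, (3) and Jensen's inequality show that the average of $\nu_t((a_k+x_m)\bmod L)$ exceeds $3/L$. A second application of Jensen's inequality gives $\Lambda>4L^{-2}$. By (8), the test declares "planted" with probability at least $0.75$. □
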